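# The Price of a Moving Target in Equivalence Queries with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Braverman, Livni, Mansour, Moran and Nissim (2026) showed that symmetric counterexample generators make proper learning from equivalence queries cheap. A finite class with Littlestone dimension $d$ and $k$ labels needs $O(d)$ queries under full information and $O(dk\log k)$ under bandit feedback. The first bound survives even if the adversary keeps replacing the target by another one that fits the feedback given so far.

We show that the second bound does not, and we determine what replaces it. For general symmetric generators there is no bound in terms of $d$ and $k$: a class $\mathcal H$ with $d=1$ and $k=3$ can require $(|\mathcal H|+1)/2$ queries, exactly the cost of blind guessing. For order-induced generators a bound exists, but it is exponential. For all $d\ge1$ and $k\ge3$, the worst-case expected number of queries is
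$$\big(\Theta(k)\big)^{\max\{d-1,\;(d+1)/2\}},$$
and the lower bound holds for uniformly random counterexamples. The lower bound uses threshold-like classes. The matching learner maintains a family of subclasses and uses a minimax argument to make progress on one of them in a constant fraction of the rounds.

## 1 Introduction

A user who flags an answer as wrong need not have settled on a right one. Such a user may judge each new model against a different standard without ever contradicting an earlier complaint. We ask what this freedom costs a learner that must always deploy a model from a prescribed class.

The setting is learning from equivalence queries (Angluin, 1988), where worst-case counterexamples can make proper learning very slow. Braverman et al. (2026) showed that the difficulty disappears when counterexamples are generated *symmetrically*, that is, when their distribution is unchanged by swapping the hypothesis and the target. They proved this for labeled counterexamples and for *bandit feedback*, in which the correct label is withheld. They also considered adversaries that reselect the target between rounds. We study reselection under bandit feedback, when the adversary is bound only by what it has revealed.

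> **Equivalence Queries with Bandit Feedback and Reselection**
>
> A finite class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and a counterexample generator are known to both players. Set $V_1=\mathcal H$. In round $t=1,2,\dots$:
>
> - The adversary secretly picks $c_t\in V_t$, and the learner picks $h_t\in\mathcal H$. The two choices are simultaneous, may be randomized, and may depend on earlier rounds.
> - The generator is applied to $(h_t,c_t)$. Either it accepts and the interaction ends, or it reveals an instance $x_t$ with $h_t(x_t)\ne c_t(x_t)$. It must accept if $h_t=c_t$.
> - The legal targets become $V_{t+1}=\{f\in V_t: f(x_t)\ne h_t(x_t)\}$.

This model combines three features: proper hypotheses, bandit feedback and reselection. Any two of them are known to be cheap. Write $d=\mathrm{Ldim}(\mathcal H)$ and $k=|\mathcal Y|$.

| Learner | Feedback | Target | Queries | Source |
|---|---|---|---|---|
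| proper | full | reselected | $O(d)$ | Braverman et al. (2026) |
| proper | bandit | fixed | $O(dk\log k)$ | Braverman et al. (2026) |
| improper | bandit | reselected | $O(dk\log k)$ | Auer and Long (1999) |

The first two rows concern symmetric generators. The third holds for arbitrary counterexamples: submit the current predictor of Auer and Long's deterministic online learner, and note that the latest target is consistent with all the feedback so far.

**Two meanings of consistency.** Braverman et al. remark in a footnote that their results extend to adaptive adversaries, and their Appendix C formalizes reselection with labeled counterexamples. Under bandit feedback the remark has two readings. In the first, later targets must agree with the *hidden* labels $c_t(x_t)$. Their analysis covers this case, because their potential depends on the target only through those labels. In the second, later targets need only fit the *revealed* feedback. This is the model above, and it corresponds to the usual adaptive adversary in bandit classification (Filmus et al., 2024). Our results contradict none of their theorems, but they show that the remark fails under the second reading.

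**Overview of our contributions.** With all three features present, symmetry alone gives no worst-case advantage over guessing, already for $d=1$ and $k=3$. For order-induced generators, which include random counterexamples, the complexity is again independent of $|\mathcal H|$. It is exponential in $d$, and we determine it up to a constant factor in the base. Symmetric and order-induced generators obey the same worst-case bandit bound in Braverman et al., so reselection separates the two families.

**Organization of the paper.** Section 2 gives the definitions and results, Section 3 outlines the proofs, and Section 4 discusses related work. The appendices contain the complete proofs.

## 2 Main Results

### 2.1 Counterexample Generators

We use the definitions of Braverman et al. A generator is **symmetric** if its response to $(h,c)$ has the same distribution as its response to $(c,h)$, after every sequence of earlier queries.

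An **order-induced** generator is specified by a distribution $\mathcal D$ over finite or infinite sequences of instances. In each round it draws a fresh $\sigma\sim\mathcal D$ and returns the first instance of $\sigma$ on which $h$ and $c$ disagree. It accepts if there is none. Such generators are symmetric. An i.i.d. uniform sequence over a finite domain gives **uniformly random counterexamples**, a case of the model of Angluin and Dohrn (2017).

The **query complexity** of a class and a generator is $\inf\sup\mathbb E[T]$. Here $T$ is the number of rounds, the infimum is over learners, and the supremum is over reselecting adversaries.

### 2.2 Statement of Results

For $W\subseteq\mathcal H$, put $W_{x\to y}=\{f\in W:f(x)=y\}$. The Littlestone dimension (Littlestone, 1988; Daniely et al., 2015) is the largest depth of a complete binary mistake tree shattered by the class. It is monotone under inclusion, and a nonempty class has dimension $0$ exactly when it is a singleton. Looking at the root of a tree gives, for every integer $a\ge0$,

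$$\mathrm{Ldim}(W)\le a+1\iff\text{for every }x,\text{ at most one set }W_{x\to y}\text{ has dimension above }a.\tag{1}$$

> **Theorem 1 (Symmetric generators).** For every $n\ge2$ there are a class of $n$ hypotheses, with three labels and Littlestone dimension $1$, and a deterministic, history-independent symmetric generator whose query complexity is exactly $(n+1)/2$.
>
> No class of $n$ hypotheses has larger query complexity under any generator.

For this class and generator, a fixed target can be learned in two queries. Three labels are the fewest possible: with two labels, bandit feedback reveals the correct label and the $O(d)$ bound applies.

> **Theorem 2 (Order-induced generators).** Let $d\ge1$, $k\ge3$, and $\alpha(d)=\max\{d-1,(d+1)/2\}$. Every finite class with $k$ labels and Littlestone dimension at most $d$ has query complexity
> $$O\big((16k)^{\alpha(d)}\big)$$
> under every order-induced generator.
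>
> Conversely, some such class over a finite domain has query complexity
> $$\Omega\big((k-1)^{\alpha(d)}\big)$$
> under uniformly random counterexamples. The implied constants are absolute.

For fixed $d$, the worst case is therefore $\Theta_d(k^{\alpha(d)})$, with no logarithmic gap. The exponents for $d=1,2,3,4,5,\dots$ are $1,\frac32,2,3,4,\dots$. For $k=3$, reselection raises the worst case from $O(d)$ to $2^{\Theta(d)}$.

**Changing orders.** The upper bound needs $\mathcal D$ to be the same in all rounds. If the order may depend on earlier queries, the complexity is unbounded already for $d=2$ and $k=3$ (Appendix C).

**Future Research.** The optimal constant in the base of Theorem 2 remains open, as does a characterization for individual classes. Our learner is randomized and may submit hypotheses outside $V_t$. We do not know whether either property is necessary.

## 3 Proof Overview

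### 3.1 Upper Bound

By (1), a class $W$ has a *default label* $s(x)$ at each instance such that every other label lowers its dimension. Suppose a query $h$ receives a counterexample $x$ with $h(x)=s(x)$. Then all future targets avoid $s(x)$, and $W$ can be replaced by at most $k-1$ classes of smaller dimension. The difficulty is that $h(x)$ and $c(x)$ may be two different non-default labels.

**Exposed and sheltered targets.** We choose a distribution over $W$ that favors hypotheses which follow $s$ for a long initial segment of the random order. A target is *exposed* if this distribution achieves the above progress against it with constant probability, and *sheltered* otherwise. The sheltered targets tend to leave $s$ at a common random instance. This lets us partition them into classes of smaller dimension, on which we recurse. A weight function bounds the total cost of the recursion.

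**Many subclasses at once.** The learner now holds exponentially many subclasses and does not know which one exposes the current target. Guessing among them would be too costly. However, for a fixed order, the targets on which a query may fail to make progress are defined by a prefix of labels. Any two such sets are nested or disjoint. Together with the minimax theorem, this gives one distribution over queries that makes progress on *some* subclass with constant probability against every exposed target.

**Small subclasses.** We stop the recursion at sets of size less than $k$ and put their members in a common pool. Up to factors $2^{O(d)}$, there are $k^{d-1}$ large subclasses and $k^d$ pool members. If the adversary spreads its target over $\lambda$ pool members, the learner can guess it with probability $1/\lambda$ or eliminate about $\lambda/k$ members. Balancing $\lambda$ against $k^{d+1}/\lambda$ gives the exponent $(d+1)/2$.

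### 3.2 Lower Bounds

For Theorem 1, each pair of hypotheses has its own instance, on which both take rare labels. The counterexample identifies the current target but rules out only the query. The adversary then draws a new target.

For Theorem 2, we arrange the hypotheses on the rungs of a threshold-like ladder. The adversary hides on the lowest rung that is still mostly intact. A counterexample eliminates either part of the query's own block or rungs that the adversary has already left. The work lies in building long ladders of small Littlestone dimension. We use lexicographically ordered strings for $d\ge3$ and affine functions for $d=2$.

## 4 Additional Related Work

Random counterexamples were studied under full information by Angluin and Dohrn (2017), Bhatia (2021), and Chase, Freitag and Reyzin (2024). Analyzing a one-round game by imitating the adversary's mixed strategy is the method of Braverman et al. (2026). The distribution we attach to a subclass is a maximal lottery (Fishburn, 1984). Our weight function resembles the splitting of weighted experts in Auer and Long (1999).

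For improper online learners, Filmus et al. (2024) show that adaptive adversaries cost at most a factor $O(k\log k)$ more than oblivious ones. Theorems 1 and 2 rule out an analogous statement for proper equivalence queries. Emamjomeh-Zadeh et al. (2020) study a moving target with corrective feedback. There the movement is limited by a budget or a transition structure, whereas here it is limited only by consistency.

Exponential dependence on the Littlestone dimension also occurs in online learning with a consistency oracle (Assos et al., 2023; Kozachinskiy and Steifer, 2024), where it comes from limited access to the class. Our learner knows the class and the generator completely. Threshold-like classes are central to that literature, and labeling by the first differing digit, which we use in Appendix B.2, resembles Kozachinskiy and Steifer's $3^d$ construction.

## References

- D. Angluin. Queries and concept learning. *Machine Learning*, 1988.
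- D. Angluin and T. Dohrn. The power of random counterexamples. *ALT*, 2017.
- A. Assos, I. Attias, Y. Dagan, C. Daskalakis and M. Fishelson. Online learning and solving infinite games with an ERM oracle. *COLT*, 2023.
- P. Auer and P. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 1999.
- J. Bhatia. Simple and fast algorithms for interactive machine learning with random counter-examples. *JMLR*, 2021.
- M. Braverman, R. Livni, Y. Mansour, S. Moran and K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.
- H. Chase, J. Freitag and L. Reyzin. Applications of Littlestone dimension to query learning and to compression. *MFCS*, 2024.
- A. Daniely, S. Sabato, S. Ben-David and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 2015.
- E. Emamjomeh-Zadeh, D. Kempe, M. Mahdian and R. Schapire. Interactive learning of a dynamic structure. *ALT*, 2020.
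- Y. Filmus, S. Hanneke, I. Mehalel and S. Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453, 2024.
- P. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 1984.
- A. Kozachinskiy and T. Steifer. Simple online learning with consistent oracle. *COLT*, 2024.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

## Appendix A. Proof of Theorem 1

### A.1 Upper Bound

Let the learner draw $h_t$ uniformly from $V_t$. Each rejection removes $h_t$, so $|V_t|\le n-t+1$ and round $t$ accepts with conditional probability at least $1/(n-t+1)$. Hence, for $0\le t\le n$,
$$\Pr[T>t]\le\prod_{i=1}^{t}\Big(1-\frac1{n-i+1}\Big)=\frac{n-t}{n}.$$
Summing over $t$ gives $\mathbb E[T]\le(n+1)/2$.

### A.2 Lower Bound

Take hypotheses $f_1,\dots,f_n$ and one instance $x_{ij}$ for each $i<j$. Set $f_i(x_{ij})=1$, $f_j(x_{ij})=2$, and $f_l(x_{ij})=0$ for all other $l$. A nonzero label identifies the hypothesis, so the dimension is $1$ by (1). On the unordered pair $\{f_i,f_j\}$, the generator returns $x_{ij}$.

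Let the adversary draw $c_t$ uniformly from $V_t$ in every round. No hypothesis other than $h_t$ has label $h_t(x_t)$ at $x_t$, so $|V_t|\ge n-t+1$. Whatever the learner does, round $t$ accepts with conditional probability at most $1/(n-t+1)$. The computation in A.1, with the inequality reversed, gives $\mathbb E[T]\ge(n+1)/2$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Upper Bound

Fix $\mathcal H$ and $\mathcal D$. The only external result we use is von Neumann's minimax theorem for finite zero-sum games.

**A weight function.** Say that $x$ *splits* $W$ if at least two of the sets $W_{x\to y}$ are nonempty. Define, by recursion on $|W|$,
$$w(W)=\max\Big\{\min(|W|,k),\ \ \frac45\max_{x\text{ splits }W}\sum_y w(W_{x\to y})\Big\},$$
omitting the second term when $|W|\le1$.

**Lemma 3.** For every $W\subseteq\mathcal H$:

1. $\sum_y w(W_{x\to y})\le\frac54w(W)$ for every $x$.
2. $w(U)\le w(W)$ for every $U\subseteq W$.
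3. There is a nonnegative measure $\rho$ on $W$ with $\rho(W)=w(W)$ and $\rho(U)\le w(U)$ for every $U\subseteq W$.
4. If $\mathrm{Ldim}(W)\le a$, then $w(W)\le(4k)^a$.

*Proof.* Item 1 holds by definition if $x$ splits $W$, and otherwise the sum equals $w(W)$. We prove the other items by induction on $|W|$.

For item 2, an instance that splits $U$ also splits $W$, into parts smaller than $W$. So each term in the definition of $w(U)$ is at most the corresponding term for $W$.

For item 3, if $w(W)=\min(|W|,k)$, spread this mass uniformly. Then $\rho(U)\le\min(|U|,k)\le w(U)$. Otherwise take a maximizing $x$, let $\rho_y$ be the measure for $W_{x\to y}$, and put $\rho=\frac45\sum_y\rho_y$. Its total mass is $w(W)$, and item 1 gives $\rho(U)\le\frac45\sum_yw(U_{x\to y})\le w(U)$.

Item 4 is immediate for $a=0$. For $a\ge1$, the first term of the definition is at most $k$. By (1) and induction, the second is at most $\frac45\big((4k)^a+k(4k)^{a-1}\big)=(4k)^a$. ∎

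**Cells.** A *cell* is a set $W\subseteq\mathcal H$ with $|W|\ge k$. It has dimension at least $1$. By (1), we can fix $s_W:\mathcal X\to\mathcal Y$ such that every nonempty $W_{x\to y}$ with $y\ne s_W(x)$ has smaller dimension than $W$.

Given a sequence $\sigma$, let $\tau(f)$ be the first position at which $f$ differs from $s_W$, or $\infty$ if there is none. Define the *shadow* of $h$ by
$$B_W(\sigma,h)=\begin{cases}\{f\in\mathcal H:\tau(f)\ge\tau(h)\}&\text{if }\tau(h)<\infty,\\ \emptyset&\text{if }\tau(h)=\infty.\end{cases}$$
Shadows have two properties.

- **(S1)** If $c\notin B_W(\sigma,h)$, then on the sequence $\sigma$ the generator either accepts $(h,c)$ or returns an $x$ with $h(x)=s_W(x)$. Indeed, either $h$ follows $s_W$ along all of $\sigma$, or $c$ leaves $s_W$ strictly before $h$ does.
- **(S2)** For a fixed $\sigma$, any two shadows are nested or disjoint, even if they come from different cells. Indeed, a nonempty shadow consists of all hypotheses with prescribed labels on a prefix of $\sigma$.

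The matrix on $W\times W$ with entries $\Pr_\sigma[\tau(h)>\tau(c)]-\Pr_\sigma[\tau(h)<\tau(c)]$ is skew-symmetric, so its game has value $0$. Hence there is a distribution $p_W$ on $W$ such that, for independent $h\sim p_W$ and $\sigma\sim\mathcal D$,
$$\Pr[\tau(h)<\tau(c)]\le\Pr[\tau(h)>\tau(c)]\qquad\text{for every }c\in W.\tag{2}$$
Call $c\in W$ *exposed in $W$* if $\Pr[c\notin B_W(\sigma,h)]\ge\frac14$, and *sheltered* otherwise.

**Lemma 4.** The sheltered members of a cell $W$ can be partitioned into sets of dimension less than $\mathrm{Ldim}(W)$ whose weights sum to at most $2w(W)$.

*Proof.* Let $S$ be the set of sheltered members, which we may assume is nonempty, and write $s=s_W$. The event $c\notin B_W(\sigma,h)$ is the union of $\{\tau(h)=\infty\}$ and $\{\tau(h)>\tau(c)\}$. For $c\in S$ it has probability less than $\frac14$, and by (2) so does $\{\tau(h)<\tau(c)\}$. Therefore
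$$\Pr[\tau(c)=\tau(h)<\infty]>\tfrac12 .$$
Let $\nu$ be the law of the instance $\sigma_{\tau(h)}$ conditioned on $\tau(h)<\infty$. This law does not depend on $c$, and
$$\Pr_{x\sim\nu}[c(x)\ne s(x)]\ge\tfrac12\qquad\text{for every }c\in S.\tag{3}$$

Take any nonempty $U\subseteq S$, with its measure $\rho$ from Lemma 3. Averaging (3) against $\rho$ gives an $x$ with $\rho(\{c\in U:c(x)\ne s(x)\})\ge w(U)/2$. Put
$$P=\sum_{y\ne s(x)}w(U_{x\to y}),\qquad U'=U_{x\to s(x)}.$$
Since $\rho\le w$, we have $P\ge w(U)/2>0$, and in particular $U'\subsetneq U$. Item 1 of Lemma 3 gives
$$P+w(U')\le\tfrac54w(U)\le w(U)+\tfrac P2,$$
so $P\le2\big(w(U)-w(U')\big)$.

Start with $U=S$. Add the nonempty sets $U_{x\to y}$ with $y\ne s(x)$ to the partition, replace $U$ by $U'$, and repeat until $U$ is empty. Each added set lies in some $W_{x\to y}$ with $y\ne s(x)$, so it has smaller dimension than $W$. The bounds on $P$ telescope to $2w(S)\le2w(W)$. ∎

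**Learning rule.** The learner keeps a list of *active* cells, with repetitions allowed, and a *pool* $Z\subseteq\mathcal H$. Both start empty. To *insert* a nonempty set $W$ means the following:

- If $|W|<k$, add its members to $Z$.
- Otherwise, make $W$ active and recursively insert each set of the partition from Lemma 4.

The recursion ends because the dimension drops. By induction on the dimension, after the insertion each member of $W$ is in the pool or is exposed in an active cell.

Set $M=2(16k)^d$ and $\lambda=\sqrt{kM}$. A round with query $h$ earns a *reward*. The reward is $\lambda$ if $h$ is accepted. If $h$ is rejected with counterexample $x$, the reward is
$$\mathbf 1\big[s_W(x)=h(x)\text{ for some active }W\big]+\frac k\lambda\,\big|\{f\in Z:f(x)=h(x)\}\big|.$$

> **Algorithm: Reselection**
>
> Insert $\mathcal H$. In each round $t$, until acceptance:
>
> 1. Choose a distribution on $\mathcal H$ that maximizes the minimum expected reward over targets in $V_t$. Submit a sample $h$ from it.
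> 2. On counterexample $x$, remove from $Z$ every $f$ with $f(x)=h(x)$.
> 3. Retire every cell $W$ that was active at the start of the round and has $s_W(x)=h(x)$. For each such $W$, insert all nonempty sets $W_{x\to y}$ with $y\ne s_W(x)$.

The algorithm maintains the following invariant:
$$\text{every }c\in V_t\text{ is in the pool or is exposed in an active cell.}\tag{4}$$
Indeed, a member of $V_{t+1}$ has $c(x)\ne h(x)$, so Step 2 does not remove it. If Step 3 retires a cell containing it, then it lies in one of the newly inserted sets.

**Lemma 5.** In every run, the total reward is at most $M/k+2\lambda$.

*Proof.* The inserted sets form a tree rooted at $\mathcal H$. The children of a cell $W$ are the sets of its partition and the sets inserted when it retires. They have smaller dimension than $W$, so the tree has depth at most $d$. By Lemmas 3 and 4, their weights sum to at most $(2+\frac54)w(W)\le4w(W)$. The total weight in the tree is therefore at most
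$$\sum_{j=0}^d4^j(4k)^d\le M.$$
A cell has weight at least $k$, and a smaller set has weight at least its size. So at most $M/k$ cells are ever activated, and there are at most $M$ additions to the pool.

Each unit of the indicator reward retires a cell, and each removal from the pool follows an addition. The total reward is thus at most $M/k+kM/\lambda+\lambda=M/k+2\lambda$. ∎

The next two lemmas give responses to a mixed strategy $q$ of the adversary. In both, the query, the target $c\sim q$ and the sequence $\sigma$ are independent.

**Lemma 6.** If every hypothesis in the support of $q$ is exposed in some active cell, then some distribution over queries has expected reward at least $1/64$.

*Proof.* For each $c$ in the support, fix an active cell $W(c)$ in which it is exposed. The learner draws $c'\sim q$ and submits $h\sim p_{W(c')}$. Let $\pi$ be the probability that an independent target $c\sim q$ lies outside $B_{W(c')}(\sigma,h)$. By (S1) and $\lambda\ge1$, the expected reward is at least $\pi$.

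To bound $\pi$, draw one sequence $\sigma$ and, independently, three i.i.d. pairs $(c_i,h_i)$ with $c_i\sim q$ and $h_i\sim p_{W(c_i)}$. Put $B_i=B_{W(c_i)}(\sigma,h_i)$. Exposure gives $\Pr[c_1\notin B_1]\ge\frac14$. By conditional independence and Jensen's inequality,
$$\Pr[c_1\notin B_1,\ c_2\notin B_2]=\mathbb E_\sigma\big[\Pr[c_1\notin B_1\mid\sigma]^2\big]\ge\tfrac1{16}.$$
On this event, (S2) leaves three cases:

- If $B_1\subseteq B_2$, then $c_2\notin B_1$.
- If $B_2\subseteq B_1$, then $c_1\notin B_2$.
- If $B_1\cap B_2=\emptyset$, then $c_3\notin B_1$ or $c_3\notin B_2$.

For $i\ne j$, the event $c_i\notin B_j$ has probability exactly $\pi$. A union bound gives $4\pi\ge\frac1{16}$. ∎

**Lemma 7.** If $q$ is supported on the pool, then some distribution over queries has expected reward at least $1/4$.

*Proof.* If $q(f)\ge1/\lambda$ for some $f$, then submitting $f$ earns at least $1$ in expectation. Otherwise every $U\subseteq Z$ satisfies $|U|\ge\lambda q(U)$, and the learner submits $h\sim q$.

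Call a triple $(h,c,f)$ *good* for $\sigma$ if $h$ and $c$ have a first disagreement $x$ along $\sigma$ and $f(x)=h(x)$. Let $\gamma$ be the probability that three independent samples from $q$ form a good triple for $\sigma\sim\mathcal D$. By the inequality $|U|\ge\lambda q(U)$, the expected reward is at least $\Pr[\text{accept}]+k\gamma$.

Draw $\sigma$ and $2k$ independent samples from $q$. Let $\beta$ be the probability that all samples agree along $\sigma$. Then $\Pr[\text{accept}]\ge\beta$.

If the samples do not all agree, consider the first instance on which they differ, and let $n_y$ count those with label $y$ there. Whenever $n_y\ge1$, we have $n_y\le2k-1$ and hence $n_y(2k-n_y)\ge2k-1$. The number of good ordered triples with distinct indices is therefore at least
$$\sum_yn_y(2k-n_y)(n_y-1)\ \ge\ (2k-1)\sum_{y:\,n_y\ge1}(n_y-1)\ \ge\ (2k-1)k.$$
This is at least a $1/(4k)$ fraction of the $2k(2k-1)(2k-2)$ such triples. Thus $\gamma\ge(1-\beta)/(4k)$, and the expected reward is at least $\beta+(1-\beta)/4\ge\frac14$. ∎

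**Bounding the number of rounds.** Let $q$ be any distribution on $V_t$. By (4), it puts mass at least $\frac12$ on the pool or on the hypotheses exposed in active cells. Condition $q$ on that part and apply Lemma 7 or Lemma 6. Since rewards are nonnegative, the resulting query earns at least $1/128$ in expectation against $q$.

By the minimax theorem, the distribution in Step 1 earns at least $1/128$ against every $c\in V_t$. So every round that is played has conditional expected reward at least $1/128$, whatever the adversary does. Summing over rounds and applying Lemma 5,
$$\mathbb E[T]\le128\Big(\frac Mk+2\sqrt{kM}\Big)\le128\Big(32\,(16k)^{d-1}+(16k)^{(d+1)/2}\Big).$$
This proves the upper bound. ∎

### B.2 Lower Bound

**Ladders.** An *$(n,\ell)$-ladder* is a finite class partitioned into *rungs* $H_1,\dots,H_n$. Each rung is partitioned into $\ell$ *blocks*, and each block has at least $n$ members. The domain consists of *gates* $g_1,\dots,g_n$ and, for each block, finitely many *local instances*. There is a special label $\star$, and we require the following.

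- **(L1)** $f(g_i)=\star$ exactly when $f\in H_1\cup\dots\cup H_{i-1}$.
- **(L2)** For each block $A\subseteq H_i$, some label is taken at $g_i$ by all members of $A$ and by no other hypothesis.
- **(L3)** If $z$ is local to a block $A$, then $f(z)\ne\star$ exactly when $f\in A$. Any two members of $A$ disagree on some instance local to $A$.

**Lemma 8.** The instances of an $(n,\ell)$-ladder can be duplicated so that its query complexity under uniformly random counterexamples is at least $n\ell/6$.

Duplicating instances changes neither the labels nor the Littlestone dimension.

*Proof.* Order the domain from the top rung down: first $g_n$, then the instances local to blocks of $H_n$, then $g_{n-1}$, and so on. Let $h$ belong to a block $A\subseteq H_i$, let $c\in H_j$ be different from $h$, and let $x$ be their first disagreement. We claim that
$$\{f:f(x)=h(x)\}\subseteq A\cup H_1\cup\dots\cup H_{j-1}.\tag{5}$$
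Both hypotheses equal $\star$ on all instances belonging to rungs above $\max(i,j)$. There are three cases.

- If $i<j$, then $x=g_j$ and $h(x)=\star$, so (5) follows from (L1).
- If $i\ge j$ and $c\notin A$, then $x=g_i$, and (5) follows from (L2).
- If $c\in A$, then $h$ and $c$ agree on $g_i$ and on instances local to other blocks. So $x$ is local to $A$, and (5) follows from (L3).

Let the domain have $N$ instances, and replace the $p$-th by $K^{N-p}$ copies, where $K=n\ell+1$. A uniformly random counterexample then fails to be a copy of the first disagreement with probability at most $\sum_{i\ge1}K^{-i}=1/(n\ell)$. Call a round *regular* if it is rejected with a copy of the first disagreement.

We now define the adversary. A block is *touched* once the learner has submitted one of its members. A rung is *live* while at least $\ell/2$ of its blocks are untouched. As long as all rounds have been regular and a live rung exists, the adversary draws its target uniformly from the union of the untouched blocks of the lowest live rung. Afterwards it plays any legal targets.

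These choices are legal. The index of the lowest live rung never decreases. So by (5), every eliminated hypothesis lies in a touched block or below that rung.

A round touches at most one block, so a live rung exists in every round $t\le n\ell/3$. If the earlier rounds were regular, the target in such a round is uniform over at least $n\ell/2$ hypotheses. The round then fails to be regular with conditional probability at most $2/(n\ell)+1/(n\ell)$. Hence $\Pr[T>t]\ge1-3t/(n\ell)$ for every integer $t\ge0$, and
$$\mathbb E[T]\ge\sum_{t\ge0}\Big(1-\frac{3t}{n\ell}\Big)_+\ge\int_0^{n\ell/3}\Big(1-\frac{3t}{n\ell}\Big)dt=\frac{n\ell}6.\qquad∎$$

It remains to construct ladders with at most $k$ labels, dimension at most $d$, and $n\ell=\Omega((k-1)^{\alpha(d)})$.

**The case $d=1$.** Take one gate and $k-1$ hypotheses with distinct labels other than $\star$. This is a $(1,k-1)$-ladder of dimension $1$.

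**The case $d=2$.** For $k\le8$, the bound $T\ge1$ suffices. Otherwise let $r$ be the largest power of two with $2r^2+1\le k$. Then $r\ge2$ and $r^2>(k-1)/8$.

Let $\mathbb F$ be the field with $r^2$ elements. Partition it into sets $U_1,\dots,U_r$ of size $r$, and fix distinct points $a_1,\dots,a_r\in\mathbb F$. The labels are $\star$, the elements $y\in\mathbb F$, and a marked copy $\bar y$ of each element.

There is one hypothesis $h_\phi$ for each affine map $\phi:\mathbb F\to\mathbb F$. It lies on rung $j$ if the slope of $\phi$ is in $U_j$, and its block within that rung is determined by $\phi(a_j)$. Each rung thus has $r^2$ blocks, each with one member per slope in $U_j$. For $h_\phi$ on rung $j$, set
$$h_\phi(g_i)=\begin{cases}\star&j<i,\\ \overline{\phi(a_i)}&j=i,\\ \phi(a_i)&j>i.\end{cases}$$
Each block has one local instance. There its members output their slopes, and all other hypotheses output $\star$. This is an $(r,r^2)$-ladder.

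We check the dimension. At a local instance, a label other than $\star$ identifies the hypothesis. At a gate $g_i$, such a label leaves a class $W$ on which $\phi(a_i)$ is fixed. The gate $g_i$ does not split $W$. At any other instance, a label other than $\star$ leaves at most one member of $W$, since two values determine an affine map. By (1), $\mathrm{Ldim}(W)\le1$. By (1) again, the whole class has dimension at most $2$.

Lemma 8 gives the lower bound $r^3/6=\Omega((k-1)^{3/2})$.

**The case $d\ge3$.** Let $\Sigma=\{0,\dots,k-2\}$ and $n=(k-1)^{d-1}$. The labels are $\Sigma\cup\{\star\}$. Index the rungs and gates by the strings in $\Sigma^{d-1}$, ordered lexicographically. Rung $u$ is a single block $\{h_{u,m}:m\in[n]\}$, with local instances $z_{u,1},\dots,z_{u,n}$. Set
$$h_{u,m}(g_v)=\begin{cases}\star&u<v,\\0&u=v,\\u_i&u>v,\text{ where }i=\min\{j:u_j\ne v_j\},\end{cases}\qquad h_{u,m}(z_{v,m'})=\begin{cases}\star&u\ne v,\\ \mathbf 1[m=m']&u=v.\end{cases}$$
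When $u>v$ we have $u_i>v_i\ge0$, so only rung $v$ takes label $0$ at $g_v$. This is therefore an $(n,1)$-ladder.

**Lemma 9.** This class has Littlestone dimension at most $d$.

*Proof.* A *cylinder of height $a$* is the set of all strings with a given prefix of length $d-1-a$. A *staircase* is a union of cylinders $C_1,C_2,\dots$ of strictly decreasing heights, such that every string of $C_i$ is larger than every string of $C_{i+1}$. Its height is the height of $C_1$.

We show by induction on $a$ that the hypotheses whose rungs lie in a staircase of height $a$ form a class of dimension at most $a+1$. The lemma follows, because $\Sigma^{d-1}$ is a cylinder of height $d-1$.

For $a=0$ the class is a single block. Only its local instances split it, and there label $1$ identifies the hypothesis. So its dimension is at most $1$.

Let $a\ge1$. By (1), it suffices to show that at each instance, every label but one leaves a class that is empty or has dimension at most $a$.

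- *A local instance.* A label other than $\star$ leaves a subset of one block, which has dimension at most $1\le a$.
- *A gate $g_v$ with $v\notin C_1$.* The string $v$ differs from the prefix defining $C_1$, so all hypotheses on rungs in $C_1$ take the same label. Any other label leaves only rungs in $C_2\cup C_3\cup\cdots$. This set is empty or is a staircase of height at most $a-1$, and the induction hypothesis applies.
- *A gate $g_v$ with $v\in C_1$.* All rungs in $C_2,C_3,\dots$ are below $v$ and take label $\star$. Label $0$ leaves one block. A label $y\ge1$ leaves exactly the cylinders with prefixes $v_1\cdots v_{i-1}y$, where $i>d-1-a$ and $v_i<y$. Their heights $d-1-i$ are at most $a-1$ and strictly decrease with $i$. For $i<i'$, the $i$-th cylinder lies above the $i'$-th, because their strings first differ at position $i$, where they have $y$ and $v_i$ respectively. So these cylinders, if there are any, form a staircase of height at most $a-1$, and the induction hypothesis applies. ∎

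Lemma 8 now gives the lower bound $(k-1)^{d-1}/6$. This completes the proof of Theorem 2. ∎

## Appendix C. Orders That Depend on the History

Fix any $n\ge2$. Take $n$ blocks of $n$ hypotheses each, with the local instances $z_{v,m'}$ of the last construction and no gates. This class uses the three labels $\star,0,1$. A label other than $\star$ leaves a subset of one block, so the dimension is at most $2$ by (1).

In each round $t\le n$, let $A$ be the first block from which the learner has not yet submitted a hypothesis. The generator lists the instances local to $A$ last and returns the first disagreement. This order depends only on earlier queries, so the generator is symmetric. The adversary draws its target uniformly from $A$. After round $n$, it uses any fixed order and any legal targets.

In each of the first $n$ rounds, the first disagreement is local to the block of the query, and there the query's label is not $\star$. Only that block loses members, so the adversary's choices are legal. Each of these rounds accepts with conditional probability at most $1/n$. Hence
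$$\mathbb E[T]\ge\sum_{t=0}^{n-1}\Big(1-\frac tn\Big)=\frac{n+1}2,$$
which is unbounded although $d\le2$ and $k=3$. ∎
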